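\documentclass[12pt,amsmath]{revtex4}
\usepackage{amssymb}

\newcommand \tr{\operatorname{tr}}
\newcommand \ntr{\operatorname{\overline{tr}}}
\newcommand \tp{^{\top}}
\newcommand \F{{\cal F}}
\newcommand \Prob{{\sf P}}
\newcommand \av[1]{\left\langle #1 \right\rangle}
\newcommand \one{{\bf 1}}

\begin{document}

\title{Lyapunov spectra of isotropic stochastic systems with a given Kubo number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the systems $\partial_t x=A(t)x$ driven by a bounded, stationary, isotropic process of traceless $d\times d$ matrices whose past and future are independent across a time gap $\tau$. For $d\ge3$ we find, up to factors depending only on $d$, the least Kubo number $K=\tau\sup\|A\|$ at which a prescribed Lyapunov spectrum can occur. At small $K$ the spectrum is equidistant up to a small relative error, uniformly in the dimension and however small the exponents are. At any $K>16\pi$, every spectrum with zero sum occurs. The latter examples also show that a published expression for the exponents through the rate function of the diagonal elements of $A$ does not hold in general.
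\end{abstract}

\maketitle

\section{Introduction}

In a smooth random flow, the stretching of material lines and surfaces, the decay of an advected scalar and the growth of a seed magnetic field are governed by the system
$$
\partial_t x=A(t)x ,\qquad x\in\mathbb R^d ,
$$
where $A$ is the velocity gradient along a trajectory \cite{FGV}. In this paper a \emph{noise} is a stationary process $A(t)$ with continuous paths in the real traceless matrices, such that the process $OAO\tp$ has the same law as $A$ for each $O\in O(d)$.

Let $Q(t,s)$ be the evolution matrix from time $s$ to time $t$. Put $Q_t=Q(t,0)$, and define $D_k$ by $D_1\cdots D_k=\|Q_te_1\wedge\dots\wedge Q_te_k\|$. The Lyapunov exponents (LE) and the generalized Lyapunov exponents (GLE) are
$$
\lambda_k=\lim_{t\to\infty}\frac1t\av{\ln D_k},\qquad
w(\eta)=\lim_{t\to\infty}\frac1t\ln\av{D_1^{\eta_1}\cdots D_d^{\eta_d}} .
$$
By isotropy, $\av{\ln (D_1\cdots D_k)}$ differs from $\av{\ln\|\wedge^kQ_t\|}$ by a bounded amount. So the first limit exists, and for an ergodic noise it gives the usual Oseledets exponents. They satisfy $\lambda_1\ge\dots\ge\lambda_d$ and $\sum\lambda_k=0$; we call any such vector a \emph{spectrum}. Since $D_1\cdots D_d=1$, we take $\sum\eta_k=0$. We do not assume that the second limit exists: our estimates of $w$ apply to both the upper and the lower limit.

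For Gaussian white noise the spectrum is equidistant \cite{LeJan,Newman} and the GLE are quadratic \cite{FGV}:
\begin{equation}\label{white}
\lambda=\gamma\eta_0,\qquad w(\eta)=\gamma q(\eta),\qquad
\eta_{0k}=\frac{d+1}2-k,\qquad q(\eta)=\eta\cdot\eta_0+\frac{|\eta|^2}2 .
\end{equation}
Departures from (\ref{white}) matter in turbulence, where $\lambda_2\neq0$ at $d=3$ reflects time irreversibility \cite{ISZ}. To describe them at finite correlation time, Il'yn, Kopyev, Sirota and Zybin \cite{IKSZ} derived by a saddle point argument the expression
\begin{equation}\label{shift}
\lambda=\nabla w_\alpha(\eta_0),\qquad
w_\alpha(\eta)=\lim_{t\to\infty}\frac1t\ln\av{\exp\int_0^t\sum_k\eta_kA_{kk}\,ds},
\end{equation}
and a similar one for the GLE. We shall see that (\ref{shift}) is not exact in general; a dependence of $\lambda_1$ on the correlation time was already discussed for planar flows in \cite{CFKL}. This leaves the question of how far from (\ref{white}) an isotropic system with finite correlation time can actually be.

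We say that a noise \emph{has Kubo number $K$} if, for some $\tau>0$,
\begin{equation}\label{class}
\tau\|A(t)\|\le K,\qquad \{A(t)\}_{t\le0}\ \text{ and }\ \{A(t)\}_{t\ge\tau}\ \text{ are independent.}
\end{equation}
Here $\|\cdot\|$ is the operator norm. The change $A(t)\mapsto sA(st)$ preserves $K$ and multiplies the spectrum by $s$, so $K$ can restrict only the shape of the spectrum.

The cumulant expansion in powers of $K$ \cite{vK} does not settle which shapes are possible. Its errors are absolute, of order $K^n/\tau$, whereas the exponents may be smaller than any such quantity. For instance, if $A=\dot CC^{-1}$ with $C(t)$ close to the identity, the strain can be of order $K/\tau$ while all exponents vanish. One has to control every perturbation of every such noise. Known criteria for simplicity of the spectrum use independent factors \cite{GR,GM} or an added independent perturbation \cite{AFGQ}, and (\ref{class}) supplies neither.

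\subsection{Results}

We measure the departure from equal spacing by the finite differences
$$
\Delta_j(\lambda)=\sum_{i=0}^{j-1}(-1)^i\binom{j-1}{i}\lambda_{i+1},\qquad j=2,\dots,d .
$$
Thus $\Delta_2=\lambda_1-\lambda_2$, $\Delta_3=\lambda_1-2\lambda_2+\lambda_3$, and so on. They are linear coordinates on the vectors with zero sum, and $\eta_0$ has coordinates $(1,0,\dots,0)$. For a nonzero spectrum put
$$
\kappa(\lambda)=\max_{3\le j\le d}\left(\frac{|\Delta_j(\lambda)|}{\lambda_1-\lambda_d}\right)^{1/(j-2)} .
$$
The positive coefficients in $\Delta_j$ add up to $2^{j-2}$, so $\kappa\le2$. Let $K_*(\lambda)$ be the infimum of the Kubo numbers of noises with spectrum $\lambda$.

\medskip\noindent{\bf Theorem 1.} \emph{For each $d\ge3$ there are $c_d,C_d>0$ such that every nonzero spectrum satisfies}
$$
c_d\,\kappa(\lambda)\le K_*(\lambda)\le\min\{C_d\,\kappa(\lambda),\,16\pi\}.
$$

The lower bound comes from the following dichotomy, which also covers the GLE and does not need exact independence. Let $\varphi(\tau)$ be the uniform mixing coefficient, that is, the supremum of $|\Prob(F|E)-\Prob(F)|$ over events $E$ of positive probability determined by $\{A(t)\}_{t\le0}$ and events $F$ determined by $\{A(t)\}_{t\ge\tau}$.

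\medskip\noindent{\bf Theorem 2.} \emph{For $d\ge2$ and $L>0$ there are $K_0,C>0$ with the following property. Suppose that a noise satisfies $\tau\|A(t)\|\le K\le K_0$ and $\varphi(\tau)\le K^{2d}$. Then either}

(a) \emph{almost surely $\|Q_t\|,\|Q_t^{-1}\|\le e^{CK}$ for all $t\ge0$, or}

(b) \emph{$\gamma=\lambda_1-\lambda_2$ is positive, and}
\begin{align}
|\Delta_j(\lambda)|&\le CK^{j-2}\gamma \qquad (3\le j\le d),\label{LE}\\
|w(\eta)-\gamma q(\eta)|&\le CK\gamma|\eta| \qquad (|\eta|\le L).\label{GLE}
\end{align}

In case (b) all the gaps equal $\gamma(1+O(K))$, so the spectrum is simple at small $K$. By Theorem 1, none of the powers of $K$ in (\ref{LE}) can be increased. The constants here depend on $d$. A different argument gives a bound that does not.

\medskip\noindent{\bf Theorem 3.} \emph{There is an absolute constant $C$ such that, for all $d\ge2$, every noise with Kubo number $K$ in the sense of (\ref{class}) satisfies}
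$$
\max_k\left|\lambda_k-\frac{\lambda_1-\lambda_d}{d-1}\,\eta_{0k}\right|\le CK^{1/32}(\lambda_1-\lambda_d).
$$

For $\lambda=(d-1,-1,\dots,-1)$ and $d\ge3$, the left side is at least $(\lambda_1-\lambda_d)/6$. Hence the Kubo number at which all spectra become possible lies between a positive absolute constant and $16\pi$, in every dimension $d\ge3$.

We are not aware of earlier bounds of this kind. The question is in the spirit of the flexibility problem for the exponents of diffeomorphisms \cite{BKR}.

\subsection{Iwasawa decomposition}

Write an invertible matrix as $g=R(g)D(g)Z(g)$, with orthogonal, positive diagonal and upper unipotent factors. For $g=Q_t$ the diagonal entries are the $D_k$ defined above. Put
$$
H(g)=(\ln D_1,\dots,\ln D_d),\qquad r(g)=\ln\max\{\|g\|,\|g^{-1}\|\}.
$$
The function $r$ is subadditive, and $|H_k|\le r$. Let $P_I$ denote the principal submatrix of $P$ with indices in $I$, and let $[k]=\{1,\dots,k\}$. Then
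\begin{equation}\label{cocycle}
H_1+\dots+H_k=\tfrac12\ln\det(g\tp g)_{[k]},\qquad H(gx)=H(gR(x))+H(x).
\end{equation}
A random matrix $g$ is called isotropic if $OgO\tp$ has the law of $g$ for all $O\in O(d)$. Since $H(Og)=H(g)$, for isotropic $g$ and fixed $x$ we obtain
\begin{equation}\label{iso}
\av{H(gx)}=\av{H(g)}+H(x),\qquad \av{e^{\eta\cdot H(gx)}}=\av{e^{\eta\cdot H(g)}}e^{\eta\cdot H(x)}.
\end{equation}
This is the mechanism behind the exact results for independent isotropic matrices \cite{Newman}. We write $\ell(t)=\av{H(Q_t)}$, and $\F_s$ for the $\sigma$-algebra generated by $\{A(t)\}_{t\le s}$.

Section II treats a single isotropic matrix. Section III reduces the general system to this case and proves Theorem 2. Section IV constructs the examples and completes Theorem 1, and Section V proves Theorem 3. Two auxiliary facts are proved in the Appendices.

\section{One isotropic matrix}

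In Sections II and III, the constants $C$ and those implied by $O(\cdot)$ depend only on $d$ and $L$, and $|\eta|\le L$.

Let $g$ be a bounded isotropic random matrix with $\det g=1$. Write $g\tp g=e^{2S}$, so that $S$ is symmetric and traceless, and $r=r(g)=\|S\|$. Put $v(g)=2\av{S_{12}^2}$. Isotropy gives
$$
\av{S_{ij}S_{kp}}=\frac v2\left(\delta_{ik}\delta_{jp}+\delta_{ip}\delta_{jk}-\frac2d\,\delta_{ij}\delta_{kp}\right),
$$
and therefore
\begin{equation}\label{v}
\av{\tr S^2}=\tfrac12(d-1)(d+2)\,v,\qquad d^{-2}\av{r^2}\le v\le2\av{r^2}.
\end{equation}

\noindent{\bf Lemma 1.} \emph{For $2\le j\le d$,}
\begin{align}
\Delta_j(\av{H(g)})&=2^{j-1}(j-1)!\av{S_{12}S_{23}\cdots S_{j1}}+O\left(\av{r^{j+1}}\right),\label{cycle}\\
\av{e^{\eta\cdot H(g)}}&=1+v\,q(\eta)+O\left(|\eta|\av{r^3e^{Cr}}\right).\label{moment}
\end{align}

\noindent\emph{Proof.} We have $\Delta_j(\lambda)=\sum_{k=1}^j(-1)^{k-1}\binom jk(\lambda_1+\dots+\lambda_k)$. All principal minors of $g\tp g$ of a given size have the same law. So (\ref{cocycle}) gives
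$$
\Delta_j(\av{H(g)})=\frac12\av{\sum_{I\subset[j]}(-1)^{|I|-1}\ln\det(\one+Y_I)},\qquad Y=e^{2S}-\one .
$$
For $r\le1/10$ we expand
$$
\ln\det(\one+Y_I)=\sum_{n\ge1}\frac{(-1)^{n-1}}n\sum_{i_1,\dots,i_n\in I}Y_{i_1i_2}\cdots Y_{i_ni_1}.
$$
The alternating sum over $I$ removes each product that misses one of the indices $1,\dots,j$. What remains is $2^j/j$ times the sum of $S_{i_1i_2}\cdots S_{i_ji_1}$ over the $j!$ orderings of $[j]$, plus $O(r^{j+1})$. The same estimate holds for $r>1/10$, because the logarithms are $O(r)$. All $j!$ products have the same mean, which proves (\ref{cycle}).

In particular, $\av{H}=v\eta_0+O(\av{r^3e^{Cr}})$. Also $H_k=S_{kk}+O(r^2)$ by (\ref{cocycle}), and $\av{(\sum\eta_kS_{kk})^2}=v|\eta|^2$. Expanding the exponential to second order gives (\ref{moment}). $\square$

\medskip
The cyclic averages in (\ref{cycle}) are familiar as finite-dimensional versions of free cumulants \cite{CMSS}.

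\section{Small Kubo number}

We now prove Theorem 2. We set $\tau=1$ and take $K$ small in terms of $d$ and $L$. In particular, $\varphi=\varphi(1)\le1/20$. Put $r_n=r(Q_n)$, and note that $r(Q(t,s))\le K|t-s|$.

The unit time shift is ergodic. Indeed, up to null sets an invariant event belongs both to the past and to the future, so a nontrivial one would force $\varphi\ge1/2$.

\subsection{Choice of the time block}

We let the noise act until it has produced a deformation equal to a large fixed multiple of $K$. This may take arbitrarily long, but the duration will cancel in the end. For sums of scalar variables, a similar choice of blocks is used in \cite{Hafouta}. The proof of the next lemma follows the classical arguments of Ottaviani and Hoffmann-J{\o}rgensen.

\medskip\noindent{\bf Lemma 2.} \emph{Let $B=20d^2$. If alternative (a) fails with $C=2B+1$, then there is an integer $T\ge1$ such that}
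\begin{equation}\label{block}
\Prob\left(r_T>\tfrac12(B-1)K\right)\ge\tfrac1{10},\qquad
\Prob\left(r_T>p(B+2)K\,|\,\F_0\right)\le3^{1-p}\quad(p=1,2,\dots).
\end{equation}

\noindent\emph{Proof.} For some integer $n$ we have $\Prob(r_n>2BK)>0$. By ergodicity, almost surely $r(Q(i+n,i))>2BK$ for some integer $i\ge0$, and then $r_i$ or $r_{i+n}$ exceeds $BK$. Thus $\nu=\min\{n:r_n>BK\}$ is finite. Let $T_0$ be the least integer with $\Prob(\nu\le T_0)\ge1/4$.

The event
$$
{\cal E}_s=\left\{\max_{0\le n<T_0}r(Q(s+1+n,s+1))>BK\right\}
$$
has probability less than $1/4$, so $\Prob({\cal E}_s|\F_s)\le1/3$. Let $\nu_p=\min\{n:r_n>p(B+2)K\}$. If $\nu_p=s$, then $r_{s+1}\le p(B+2)K+2K$. If moreover $\nu_{p+1}\le T_0$, then ${\cal E}_s$ occurs. Summing over $s$, we get
$$
\Prob(\nu_{p+1}\le T_0|\F_0)\le\tfrac13\,\Prob(\nu_p\le T_0|\F_0).
$$
This proves the second inequality in (\ref{block}) for every $T\le T_0$.

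Put $\beta=(B-1)K/2$ and $p_*=\max_{n\le T_0}\Prob(r_n>\beta)$. If $\nu=s\le T_0$ and $r_{T_0}\le\beta$, then $s<T_0$ and $r(Q(T_0,s+1))>\beta$. Given $\F_s$, the last event has probability at most $p_*+\varphi$. Hence $1/4\le2p_*+\varphi$, and $p_*\ge1/10$. We take $T$ to be a time at which $p_*$ is attained. $\square$

\medskip
From now on we assume that (a) fails. For any fixed $n$ and $C$, and small $K$, (\ref{block}) implies
\begin{equation}\label{mom}
\av{r_T^ne^{Cr_T}\,|\,\F_0}=O(K^n).
\end{equation}
The same holds with $T$ replaced by $T+i$ or by $i$, where $0\le i\le d$.

\subsection{Splitting of correlations}

Fix an integer $N\ge d$, and write
$$
Q(T,-N)=g\,h_1\cdots h_d\,g_-,\qquad g=Q_T,\quad h_i=Q(1-i,-i),\quad g_-=Q(-d,-N).
$$
Put $R_-=R(g_-)$. For $I\subset[d]$ let $h_I$ be the product of the $h_i$, $i\in I$, in increasing order of $i$. With $f(x)=H(gx)-H(x)$, stationarity and (\ref{cocycle}) give
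$$
\ell(N+T)-\ell(N)=\av{f(h_{[d]}R_-)}.
$$
We show that this hardly depends on $N$.

On the set $r(x)\le1$, the function $f$ and its derivatives up to order $d$ are $O(r_Te^{Cr_T})$. To see this, put $P=g\tp g$ and $P_u=\one+u(P-\one)$. Then
$$
f_1+\dots+f_k=\frac12\int_0^1\tr\left[\left((x\tp P_ux)_{[k]}\right)^{-1}\left(x\tp(P-\one)x\right)_{[k]}\right]du,
$$
where $\|P_u^{\pm1}\|\le e^{2r_T}$ and $\|P-\one\|\le2r_Te^{2r_T}$.

Since $h_i=\one+O(K)$, it follows that
\begin{equation}\label{alt}
\begin{split}
\sum_{I\subset[d]}(-1)^{d-|I|}f(h_IR_-)
&=\int_{[0,1]^d}\partial_{u_1}\cdots\partial_{u_d}\,f\Big(\prod_{i=1}^d\big(\one+u_i(h_i-\one)\big)R_-\Big)\,du\\
&=O\left(K^dr_Te^{Cr_T}\right).
\end{split}
\end{equation}
By (\ref{mom}), the conditional mean of the right side given $\F_0$ is $O(K^{d+1})$.

Every term with $I\ne[d]$ contains a gap in time. Let $i$ be the least index missing from $I$. Then $h_IR_-=h_1\cdots h_{i-1}x$, where $x$ is $\F_{-i}$-measurable, while $g,h_1,\dots,h_{i-1}$ are determined by $\{A(t)\}_{t\ge1-i}$. The conditional law of this part of the path given $\F_{-i}$ differs from its unconditional law by a signed measure of total mass at most $2\varphi$. Under both laws the second moment of $f(h_1\cdots h_{i-1}x)$ is $O(K^2)$, by (\ref{mom}). By the Cauchy--Schwarz inequality, exchanging the two laws changes its mean by $O(K\sqrt\varphi)=O(K^{d+1})$. For the unconditional law we use (\ref{iso}), and obtain
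\begin{equation}\label{split}
\av{f(h_IR_-)\,|\,\F_{-i}}=\ell(T+i-1)-\ell(i-1)+O(K^{d+1}).
\end{equation}

The main term depends only on $i$. For each $i<d$ these terms cancel in (\ref{alt}), as we see by pairing the sets that differ in the element $d$. For $i=d$ there is a single set, $I=[d-1]$. Hence
$$
\ell(N+T)-\ell(N)=\ell(T+d-1)-\ell(d-1)+O(K^{d+1}).
$$
Averaging over $N=d,\,d+T,\,d+2T,\dots$ gives
\begin{equation}\label{main}
T\lambda=\ell(T+d-1)-\ell(d-1)+O(K^{d+1}).
\end{equation}

\subsection{Lyapunov exponents}

We apply Lemma 1 to $Q_{T+d-1}$ and $Q_{d-1}$. From (\ref{mom}) and (\ref{main}) we get
\begin{equation}\label{Tgamma}
T\Delta_j(\lambda)=O(K^j),\qquad T\gamma=v(Q_{T+d-1})-v(Q_{d-1})+O(K^3).
\end{equation}
By (\ref{block}), with probability at least $1/10$ we have $r_{T+d-1}\ge r_T-dK\ge9d^2K$. So (\ref{v}) gives $v(Q_{T+d-1})\ge8d^2K^2$ and $v(Q_{d-1})\le2d^2K^2$. For small $K$ it follows that
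\begin{equation}\label{nondeg}
T\gamma\ge K^2 .
\end{equation}
Dividing the first relation in (\ref{Tgamma}) by (\ref{nondeg}) eliminates $T$ and proves (\ref{LE}).

\subsection{Generalized Lyapunov exponents}

Let $m(t)=\av{e^{\eta\cdot H(Q_t)}}$, and put
$$
\Omega=e^{\eta\cdot H(g_-)},\qquad F(x)=e^{\eta\cdot H(gx)}-e^{\eta\cdot H(x)}=e^{\eta\cdot H(x)}\left(e^{\eta\cdot f(x)}-1\right).
$$
Then $m(N+T)-m(N)=\av{\Omega F(h_{[d]}R_-)}$. The weight $\Omega$ is positive and $\F_{-d}$-measurable, and $\av\Omega=m(N)(1+O(K))$.

The function $F$ obeys the same derivative bounds as $f$, with an extra factor $|\eta|$. So (\ref{alt}) holds for $F$ with this factor, and the argument that gave (\ref{split}) now gives
$$
\av{F(h_IR_-)\,|\,\F_{-i}}=b_i\,e^{\eta\cdot H(x)}+O(|\eta|K^{d+1}),\qquad b_i=m(T+i-1)-m(i-1).
$$
Here $H(x)=O(K)$, and $b_i=O(|\eta|K^2)$ by (\ref{moment}). The right side is therefore $b_i+O(|\eta|K^3)$. We multiply by $\Omega$ and average. The terms with $i<d$ cancel as before, so
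$$
\frac{m(N+T)}{m(N)}=1+b_d+O(|\eta|K^3)=1+T\gamma\,q(\eta)+O(|\eta|K^3),
$$
where the last step uses (\ref{moment}) and (\ref{Tgamma}).

Now take logarithms, using $T\gamma=O(K^2)$, and sum over $N=d,\,d+T,\dots$ Since $\ln m(t)$ is Lipschitz in $t$, both the upper and the lower limit of $t^{-1}\ln m(t)$ equal $\gamma q(\eta)+O(|\eta|K^3/T)$. By (\ref{nondeg}) this is (\ref{GLE}). Theorem 2 is proved.

\section{Systems with a prescribed spectrum}

A noise that is renewed at equally spaced moments is not stationary. A random shift of these moments restores stationarity, but the shift is then remembered forever. Poisson moments avoid this, but they can be arbitrarily close to each other. We use instead the following set of moments, constructed in Appendix A from a theorem of Holroyd and Liggett \cite{HL}.

\medskip\noindent{\bf Lemma 3.} \emph{There is a stationary random set $\Xi=\{\dots<t_0<t_1<\dots\}\subset\mathbb R$ with $1\le t_{n+1}-t_n\le2$ whose parts in $(-\infty,0)$ and in $(12,\infty)$ are independent.}

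\medskip
Attach independent identically distributed marks to the points of $\Xi$. Suppose that on $[t_n,t_{n+1}]$ the matrix $A(t)$ is a fixed function of $t-t_n$, $t_{n+1}-t$ and the two marks. Then $A$ is stationary. Its values for $t\le0$ are determined by the marked points in $(-\infty,2]$, and its values for $t\ge16$ by those in $[14,\infty)$. Almost surely neither $2$ nor $14$ belongs to $\Xi$. So the independence in (\ref{class}) holds with $\tau=16$.

Below, $\chi$ is a smooth nondecreasing function that equals $0$ in a neighborhood of $(-\infty,0]$ and $1$ in a neighborhood of $[1,\infty)$. We can choose $\max\chi'\le2$, and as close to $1$ as we wish.

\subsection{Strain in a moving frame}

Let the marks $U_n$ be uniformly distributed on $SO(d)$. Almost surely $U_{n+1}U_n\tp=e^{\Theta_n}$ for a unique antisymmetric $\Theta_n$ with $\|\Theta_n\|<\pi$. Define
$$
U(t)=\exp\left[\chi\left(\frac{t-t_n}{t_{n+1}-t_n}\right)\Theta_n\right]U_n,\qquad t_n\le t\le t_{n+1}.
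$$
Given a spectrum $\lambda$ and $\epsilon>0$, put $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_d)$ and
\begin{equation}\label{frame}
A=\dot UU\tp+\epsilon\,U\Lambda U\tp .
\end{equation}

This process is isotropic. For $O\in O(d)$ let $J={\rm diag}(\det O,1,\dots,1)$. The change $U_n\mapsto OU_nJ$ preserves the law of the marks. It turns $U(t)$ into $OU(t)J$, and hence $A$ into $OAO\tp$.

The evolution matrix is $Q_t=U(t)e^{\epsilon t\Lambda}U(0)\tp$, so the spectrum is exactly $\epsilon\lambda$. The noise has Kubo number $16(\pi\max\chi'+\epsilon\|\Lambda\|)$. We rescale time, and let $\epsilon\to0$ and $\max\chi'\to1$. This gives
\begin{equation}\label{16pi}
K_*(\lambda)\le16\pi .
\end{equation}

Let us compare this example with (\ref{shift}). The noise (\ref{frame}) is smooth and bounded, and its connected correlators have compact support in the time differences. Like any bounded stationary process with finite range of dependence, it satisfies the large deviation principle for time averages \cite[Sec.~6.4]{DZ}. Its diagonal elements have mean zero and are $O(\epsilon)$, since $\dot UU\tp$ is antisymmetric.

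Cut the time axis into intervals of length $16$. The even intervals carry independent contributions, and so do the odd ones. The Cauchy--Schwarz and Hoeffding inequalities then give $0\le w_\alpha(\eta)\le C\epsilon^2|\eta|^2$. Since $w_\alpha$ is convex, (\ref{shift}) predicts exponents of size $O(\epsilon^2)$. The true exponents are $\epsilon\lambda$, so (\ref{shift}) fails for $\lambda\neq0$ and small $\epsilon$.

\subsection{Independent kicks}

Now let the marks be $S_n=O_nX_nO_n\tp$. Here $O_n$ is uniform on $O(d)$, and $X_n$ is drawn independently from a finite list of symmetric traceless matrices. Put
$$
A(t)=\epsilon\chi'(t-t_n)S_n,\qquad t_n\le t\le t_{n+1}.
$$
This noise has Kubo number $32\epsilon\max\|X\|$, the maximum being over the list. Given $\Xi$, the matrix $Q_t$ is a product of independent isotropic factors, all but at most two of which have the form $e^{\epsilon S_n}$. By (\ref{iso}), the spectrum is $\av{H(e^{\epsilon S_n})}$ times the density of $\Xi$. It remains to choose the list and its probabilities.

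For fixed $X$ and $S=OXO\tp$ with uniform $O$, define $p(X),p^\epsilon(X)\in\mathbb R^{d-1}$ by
$$
p_j(X)=2^{j-1}(j-1)!\av{S_{12}\cdots S_{j1}},\qquad
p_j^\epsilon(X)=\epsilon^{-j}\Delta_j\left(\av{H(e^{\epsilon S})}\right),\qquad 2\le j\le d .
$$
By Lemma 1, $p^\epsilon(X)\to p(X)$ as $\epsilon\to0$.

We claim that $e=(1,0,\dots,0)$ is an interior point of the convex cone generated by the vectors $p(X)$. Otherwise there is a nonzero vector $\beta$ with $\beta_2\le0$ and $\sum\beta_jp_j(X)\ge0$ for all $X$. Let $X$ be the traceless part of a matrix from the Gaussian orthogonal ensemble. It is isotropic, and its entries above the diagonal are independent and centered. So the mean of $p(X)$ is a positive multiple of $e$. The nonnegative polynomial $\sum\beta_jp_j$ thus has nonpositive mean, and it vanishes identically.

Its terms are homogeneous of different degrees, so each $\beta_jp_j$ vanishes. But take $X=e_1e_1\tp-\one/d$, and put $n=Oe_1$. The cyclic product is then $n_1^2\cdots n_j^2$, and $p_j(X)>0$ for all $j$. Hence $\beta=0$, a contradiction.

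Choose a simplex in the cone that contains $e$ in its interior. Its vertices are nonnegative combinations of finitely many vectors $p(X)$, and these $X$ form our list. Replacing $p$ by $p^\epsilon$ moves the vertices only slightly. So there are $\theta\in(0,1)$ and $\epsilon_0>0$, depending only on $d$, with the following property: for $\epsilon\le\epsilon_0$, every vector $(1,y_3,\dots,y_d)$ with $|y_j|\le\theta$ is a nonnegative combination of the $p^\epsilon(X)$ from the list.

We take $y_j=\epsilon^{2-j}\Delta_j(\lambda)/\Delta_2(\lambda)$, normalize the coefficients to probabilities, and rescale time. This realizes, with Kubo number $O(\epsilon)$, every spectrum such that
\begin{equation}\label{box}
\Delta_2(\lambda)>0,\qquad |\Delta_j(\lambda)|\le\theta\epsilon^{j-2}\Delta_2(\lambda)\quad(3\le j\le d).
\end{equation}

\subsection{The least Kubo number}

We can now prove Theorem 1. Since $\lambda=\Delta_2\eta_0+O(\max_{j\ge3}|\Delta_j|)$, we have $\lambda_1-\lambda_d\le d\,\Delta_2$ when $\kappa=\kappa(\lambda)$ is small enough in terms of $d$. Then (\ref{box}) holds for every $\epsilon>d\kappa/\theta$, so $K_*\le C_d\kappa$ for small $\kappa$. For the remaining values of $\kappa$ this inequality follows from (\ref{16pi}), after increasing $C_d$.

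Conversely, let a noise with Kubo number $K$ have spectrum $\lambda\ne0$, and apply Theorem 2 with $L=1$. If $K\le K_0$, then alternative (a) is excluded, and (\ref{LE}) gives $\kappa=O(K)$. If $K>K_0$, then $\kappa\le2\le2K/K_0$. Theorem 1 is proved.

\section{Arbitrary dimension}

Here we prove Theorem 3. We assume (\ref{class}) with $\tau=1$, and \emph{all constants in this section are absolute}. Since $|\lambda_k|\le\lambda_1-\lambda_d$, we may suppose that $K$ is small. Put
$$
\delta=K^{1/4},\qquad \ntr=d^{-1}\tr,\qquad \|X\|_2^2=\ntr X\tp X .
$$
We now choose the time block by the mean square deformation. The main task is to show that this deformation is not carried by a few large singular values. We do so with two matrix martingales, in the spirit of Gordin's method \cite{Gordin}.

\subsection{Two martingales}

By isotropy, $\av{Q_n\tp Q_n}=a_n\one$. Here $a_n\ge1$ because $\det Q_n=1$, and $a_{n+1}/a_n=1+O(K)$. We claim that, in the operator norm,
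\begin{equation}\label{G}
G_n(s)\equiv a_n^{-1}\av{Q(s+n,s)\tp Q(s+n,s)\,|\,\F_s}=\one+O(K).
\end{equation}
Indeed, $G_0=\one$, and with $h=Q(s+1,s)$ we have
$$
G_{n+1}(s)=\frac{a_n}{a_{n+1}}\av{h\tp G_n(s+1)h\,|\,\F_s},\qquad \av{G_n(s+1)\,|\,\F_s}=\one .
$$
The second equality follows from independence. Thus $\|G_n\|\le2$ implies $\|G_{n+1}-\one\|\le CK\le1$, and (\ref{G}) follows by induction.

The same holds for the noise $-A\tp$. Its evolution matrix is $(Q_t\tp)^{-1}$ and its top exponent is $-\lambda_d$. We denote its mean squares by $a_n'$.

If $a_n$ and $a_n'$ stay below $1+\delta^2$, then $\lambda=0$ by Jensen's inequality. Otherwise let $T$ be the first integer with $\max\{a_T,a_T'\}\ge1+\delta^2$, and put $u=\delta^2/(2T)$. For $n\le T$ both $a_n$ and $a_n'$ are at most $1+\delta^2+O(\delta^4)$. By (\ref{G}), $a_{n+T}\le(1+CK)a_na_T$, and likewise for $a'$. Therefore
\begin{equation}\label{edge}
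\lambda_1,\ -\lambda_d\le u\,(1+O(\delta^2)).
\end{equation}

Write $Q_T\tp Q_T=e^{2S}$. For $0\le n\le T$ consider the martingales
$$
M_n=\av{e^{2S}\,|\,\F_n},\qquad M_n'=\av{e^{-2S}\,|\,\F_n}.
$$
By (\ref{G}), as quadratic forms they agree with $a_{T-n}Q_n\tp Q_n$ and $a'_{T-n}(Q_n\tp Q_n)^{-1}$ up to factors $1+O(K)$. In particular,
\begin{equation}\label{MM}
M_n^{1/2}M_n'M_n^{1/2}=a_{T-n}a'_{T-n}\one+O(K)=\one+O(\delta^2).
\end{equation}
At the $n$th step we abbreviate $M=M_{n-1}$ and put
$$
Y=M^{-1/2}(M_n-M_{n-1})M^{-1/2},\qquad Y'=M^{1/2}(M_n'-M_{n-1}')M^{1/2}.
$$
Both matrices have zero mean given $\F_{n-1}$, and $\|Y\|=O(K)$. Below, $\sum_n$ runs over $1\le n\le T$. Let $V=\sum_n\av{\|Y\|_2^2}$ and $V'=\sum_n\av{\|Y'\|_2^2}$.

We have $\ntr\ln M_T=0$ and $\ntr\ln M_0=\ln a_T+O(K)$. The increment of $\ntr\ln M_n$ is $\ntr\ln(\one+Y)$, whose mean is $-\frac12(1+O(K))\av{\|Y\|_2^2}$. The same reasoning applies to $M'$, and by (\ref{MM}) the different normalization of $Y'$ costs only a factor $1+O(\delta^2)$. So
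$$
V=2(a_T-1)+O(\delta^4),\qquad V'=2(a_T'-1)+O(\delta^4).
$$
By orthogonality of martingale increments,
$$
\sum_n\av{\ntr YY'}=\av{\ntr M_TM_T'}-\av{\ntr M_0M_0'}=1-a_Ta_T'+O(K).
$$
When these three relations are combined, the terms of order $\delta^2$ cancel:
\begin{equation}\label{opposite}
\sum_n\av{\|Y+Y'\|_2^2}=O(\delta^4).
\end{equation}
Hence $\sqrt V-\sqrt{V'}=O(\delta^2)$. By the choice of $T$, this gives
\begin{equation}\label{V}
V=2\delta^2+O(\delta^3),\qquad a_T,\ a_T'=1+\delta^2+O(\delta^3).
\end{equation}

\subsection{Contribution of large singular values}

Introduce the functions
$$
\omega(y)=\frac{(y-1)^2}{(y+1)(y+2)},\qquad \psi(y)=y\,\omega(y)=y-5-\frac4{y+1}+\frac{18}{y+2}.
$$
We first show that the eigenvalues of $M$ far from $1$ contribute little to $V$:
\begin{equation}\label{far}
\sum_n\av{\ntr\omega(M)Y^2}=O(\delta^3).
\end{equation}

For $z=1,2$ put $W_z=M(z+M)^{-1}$. The resolvent identity gives
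$$
M^{-1/2}\left[(z+M)^{-1}-(z+M_n)^{-1}\right]M^{-1/2}=(z+M)^{-1}Y(\one+W_zY)^{-1}(z+M)^{-1}.
$$
So the matrix $\Psi=M^{-1/2}[\psi(M_n)-\psi(M)]M^{-1/2}$ satisfies $\|\Psi\|_2\le C\|Y\|_2$. Moreover, $\Psi$ is the sum of a term linear in $Y$, which has zero conditional mean, and a remainder $E$ with $\ntr|E|\le C\|Y\|_2^2$.

Consider $\Phi_n=\ntr\left[\psi(M_n)(M_n^{-1}-M_n')\right]$. We have $\Phi_T=0$. Also $\Phi_0=O(\delta^6)$, by (\ref{MM}) and because $M_0=\one+O(\delta^2)$. The increment is
$$
\Phi_n-\Phi_{n-1}=\ntr\omega(M)N+\ntr\Psi\left(\one-M^{1/2}M'_{n-1}M^{1/2}\right)+\ntr\Psi N,
$$
where
$$
N=(\one+Y)^{-1}-\one-Y'=Y^2(\one+Y)^{-1}-(Y+Y').
$$
The mean of the first term is at least $\frac12\av{\ntr\omega(M)Y^2}$. By (\ref{MM}), the means of the second terms add up to $O(\delta^2V)=O(\delta^4)$. By (\ref{opposite}) and the Cauchy--Schwarz inequality, the means of the third terms add up to $O(\delta^2\sqrt V+KV)=O(\delta^3)$. This proves (\ref{far}).

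Next consider $\ntr\ln[(\one+M_n)/2]-\frac12\ntr\ln M_n$. This quantity is $O(\delta^4)$ at $n=0$, and it equals $\ntr\ln\cosh S$ at $n=T$. Its increment is
$$
\ntr\ln\left(\one+W_1^{1/2}YW_1^{1/2}\right)-\tfrac12\ntr\ln(\one+Y),
$$
which has the same mean as $\frac14\ntr Y^2-\frac12\ntr(W_1Y)^2+O(K\|Y\|_2^2)$. Since $(2W_1-\one)^2\le2\omega(M)$, we have
$$
\ntr(W_1Y)^2=\tfrac14\ntr Y^2+O\left(\|Y\|_2\sqrt{\ntr\omega(M)Y^2}\right).
$$
We sum over $n$ and use (\ref{V}) and (\ref{far}). This gives the first of the relations
$$
\av{\ntr 2\ln\cosh S}=\frac{\delta^2}2+O(\delta^{5/2}),\qquad
\av{\ntr\sinh^2S}=\frac{a_T+a_T'-2}4=\frac{\delta^2}2+O(\delta^3),
$$
and the second follows from (\ref{V}).

For all real $s$ we have $2\ln\cosh s\le s^2\le\sinh^2s$, and $\sinh^2s-2\ln\cosh s\ge cs^4$ with some $c>0$. So $\av{\ntr S^4}=O(\delta^{5/2})$. Using the Cauchy--Schwarz inequality for the third moment, we arrive at
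\begin{equation}\label{S23}
\av{\ntr S^2}=\frac{\delta^2}2+O(\delta^{5/2}),\qquad \av{\ntr|S|^3}=O(\delta^{9/4}).
\end{equation}

\subsection{Lyapunov exponents}

In Appendix B we show that every symmetric matrix $S$ satisfies
\begin{equation}\label{minor}
\tfrac12\ln\det(e^{2S})_{[k]}=\sum_{i\le k}S_{ii}+\sum_{i\le k<j}S_{ij}^2+O(\tr|S|^3).
\end{equation}
Put $\mu=\dfrac{2ud}{(d-1)(d+2)}\,\eta_0$, and note that $\sum_{i\le k}\eta_{0i}=k(d-k)/2$. Averaging (\ref{minor}) with the help of (\ref{v}) and (\ref{S23}) gives
$$
\sum_{i\le k}\ell_i(T)=T\sum_{i\le k}\mu_i+O(d\delta^{9/4}).
$$

To pass from $\ell(T)$ to $\lambda$, let $g=Q_T$ and $s\ge1$. For $-1\le t\le0$ put
$$
\sigma(t)=\sum_{i\le k}\left[H_i(gQ(t,-s))-H_i(Q(t,-s))\right].
$$
By independence and (\ref{iso}), $\av{\sigma(-1)}=\sum_{i\le k}\ell_i(T)$. By stationarity, $\av{\sigma(0)}=\sum_{i\le k}[\ell_i(s+T)-\ell_i(s)]$. Differentiating the minors in (\ref{cocycle}), we find
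$$
\dot\sigma=\tr\left(\Pi'gA(t)g^{-1}\right)-\tr\left(\Pi A(t)\right),
$$
where $\Pi'$ and $\Pi$ are the orthogonal projectors on the spans of the first $k$ columns of $gQ(t,-s)$ and $Q(t,-s)$. Thus $|\dot\sigma|\le dK(\|g\|_2\|g^{-1}\|_2+1)$, and the mean of this bound is $O(dK)$. Averaging over $s=1,\,1+T,\dots$, we conclude that
\begin{equation}\label{partial}
\sum_{i\le k}(\lambda_i-\mu_i)=O(ud\epsilon^2),\qquad \epsilon=\delta^{1/8}=K^{1/32}.
\end{equation}

It remains to deduce that $\lambda_k=\mu_k+O(u\epsilon)$. If $d\epsilon\le1$, we subtract consecutive relations (\ref{partial}). Otherwise let $n=\lceil d\epsilon\rceil$. The vector $\mu$ has $\mu_1=ud/(d+2)$ and spacing $O(u/d)$. For $k\ge n$, the exponent $\lambda_k$ is at most the average of $\lambda_{k-n+1},\dots,\lambda_k$, which is $\mu_k+O(u\epsilon)$ by (\ref{partial}). For $k<n$, the same upper bound follows from (\ref{edge}). The lower bound is obtained in the same way from the other end of the spectrum.

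Finally, $\mu$ is proportional to $\eta_0$ and $\mu_1-\mu_d\ge u$. Theorem 3 follows.

\section{Conclusion. The role of the correlation time}

For bounded isotropic noise with a finite range of dependence, the Kubo number sets the size of the possible departures from the white-noise spectrum (\ref{white}). In three dimensions, Theorem 1 says that the least Kubo number compatible with a spectrum is comparable to $|\lambda_2|/(\lambda_1-\lambda_3)$. Above $16\pi$, isotropy and finite correlation time impose no relation between the exponents except their order and their sum. Since (\ref{frame}) works with arbitrarily weak strain, the Kubo number in these statements has to include the vorticity.

Theorem 2 also applies to bounded noise with $\varphi(t)\le e^{-t/\tau_c}$ for $t\ge\tau_c$. If $K_c=\tau_c\sup\|A\|$ is small, one takes $\tau=2d\,\tau_c\ln(1/K_c)$, and hence $K=2dK_c\ln(1/K_c)$.

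On the other hand, uniform mixing cannot be replaced by absolute smallness of correlations. Take a kick noise with a non-equidistant spectrum, slow it down until $\|A\|$ is as small as desired, and keep each kick with probability $p$. The shape of the spectrum does not change. The noise vanishes on a given interval of the length of its dependence range with probability $1-O(p)$. So $|\Prob(E\cap F)-\Prob(E)\Prob(F)|=O(p)$ for all past events $E$ and future events $F$, even without a gap between them.

We have not tried to optimize the number $16\pi$ or the power $1/32$. We do not know whether the individual gaps are equal up to a factor $1+O(K)$ uniformly in $d$. Our lower bounds do not cover unbounded noise, in particular Gaussian noise with finite correlation time.

\section*{Appendix A: Construction of the random moments}

We use Theorem 1 of \cite{HL}: there is a stationary sequence $(c_i)_{i\in\mathbb Z}$ with values in $\{1,2,3\}$ such that $c_i\ne c_{i+1}$, and $(c_i)_{i\le0}$ is independent of $(c_i)_{i\ge3}$.

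For $h=1,2,4,\dots$ we construct a random set $\Xi_h\subset\mathbb R$ with three properties. Its law is invariant under integer shifts. Its gaps lie in $[h,2h]$. For each real $t$, its parts in $(-\infty,t]$ and $[t+12h,\infty)$ are independent. We start with $\Xi_1=\mathbb Z$.

Given $\Xi_h$, color its consecutive points by an independent copy of $(c_i)$. By stationarity it does not matter where the numbering starts, so the law of the colored set is invariant under integer shifts. At least two points lie between the two half-lines above. Hence, given $\Xi_h$, the color sequences on these half-lines, read outward, are independent and have fixed laws. The two colored parts are therefore independent.

Keep the points whose color exceeds the colors of both neighbors. A monotone run of colors has at most two steps, so consecutive kept points are two, three or four steps apart. Their gaps lie in $[2h,8h]$. Add the midpoint of every gap longer than $4h$, and call the result $\Xi_{2h}$. Its gaps lie in $[2h,4h]$.

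The part of $\Xi_{2h}$ in $(-\infty,t]$ is determined by the kept points in $(-\infty,t+4h]$, and hence by the colored points in $(-\infty,t+6h]$. Likewise, its part in $[t+24h,\infty)$ is determined by the colored points in $[t+18h,\infty)$. These parts are independent, which completes the induction.

The sets $h^{-1}\Xi_h$ belong to the space of sets with gaps in $[1,2]$, which is compact in the vague topology of counting measures. Let $\Xi$ be a subsequential limit in law. It is invariant under dyadic shifts and, by continuity, under all shifts. Independence passes to the limit for sums of continuous test functions with compact supports in $(-\infty,0)$ and in $(12,\infty)$. This proves Lemma 3.

\section*{Appendix B: Proof of the expansion (\ref{minor})}

First let $\|S\|\le1/10$, and let $\Pi$ be the projector on the first $k$ coordinates. Expand
$$
\ln\det(e^{2S})_{[k]}=\sum_{n\ge1}\frac{(-1)^{n-1}}n\tr\left[\Pi(e^{2S}-\one)\right]^n
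$$
in powers of $S$. The terms of degree one and two are $2\tr\Pi S+2\tr\Pi S(\one-\Pi)S$, as required. By H\"older's inequality for traces, a monomial of degree $p\ge3$ has trace at most $\tr|S|^p\le10^{3-p}\tr|S|^3$ in absolute value. The coefficients are majorized by those of $-\ln(2-e^{2s})$, whose series converges at $s=1/10$. This proves (\ref{minor}) for such $S$, with an absolute constant.

For general $S$, obtain $S_0$ by replacing the eigenvalues of modulus greater than $1/10$ with zero. If $0<P\le P'$, then monotonicity of principal submatrices and of their Schur complements gives
$$
0\le\ln\det P'_{[k]}-\ln\det P_{[k]}\le\ln\det P'-\ln\det P .
$$
We apply this once for the positive and once for the negative eigenvalues that were removed. It shows that replacing $S$ by $S_0$ changes the left side of (\ref{minor}) by at most $\tr|S-S_0|$. The linear term also changes by at most $\tr|S-S_0|$, and the quadratic term by at most $2\|S_0\|\tr|S-S_0|+\tr(S-S_0)^2$. All these quantities are $O(\tr|S|^3)$.

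\end{document}
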